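# How much can re-optimization hurt? Sharp bounds for linear MPC with quadratic finite-step control Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contractive multi-step model predictive control (MPC) uses a finite-step control Lyapunov function (fs-CLF) to compute $M$ inputs at a time. These inputs are either applied in open loop or, in order to gain robustness, re-optimized on shrinking horizons. We determine how much robustness re-optimization can lose. We consider linear plants with additive perturbations, a convex input set, no state constraints and a quadratic fs-CLF. Sensitivity is the deviation from the nominal trajectory over one block, in the norm given by the running cost. As long as the contractive constraint is feasible and does not bind, re-optimization increases the worst-case sensitivity over any sign-symmetric set of perturbations by a factor of at most $\frac1\pi\ln M+4$. For every $M\ge2$ we construct a plant for which the factor exceeds $\frac1\pi\ln M$. If the constraint may bind and $M\ge3$, there is no bound in terms of $M$. Imposing the constraint on the unperturbed prediction makes the scheme always feasible and restores the logarithmic bound.

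## 1. Introduction

A finite-step control Lyapunov function (fs-CLF) is required to decrease only after $M$ steps, which makes it much easier to find than a classic control Lyapunov function. Noroozi, Geiselhart, Grüne and Wirth [1] use such a function both as the running cost of an MPC scheme and in a contractive constraint of the kind studied in [2]. Their *multi-step* scheme applies all $M$ optimal inputs without measuring again. Their *updated* scheme measures at every step and re-optimizes the remaining inputs. The two schemes agree in the absence of perturbations. The purpose of updating is robustness, and in [1, Example 17] it reduces the deviation caused by a perturbation by about 37%.

This raises the question whether the updated scheme is always at least as robust as the multi-step scheme, perhaps up to a constant. We answer it for linear plants with a convex input set, no state constraints and a quadratic fs-CLF. We compare deviations from the nominal trajectory within one block of $M$ steps, in the norm of the running cost. Perturbations range over a set that is invariant under changing the signs of individual samples, such as an energy ball or an amplitude ball. The results are as follows.

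a) If the contractive constraint may bind, no comparison is possible. The updated scheme can become infeasible under arbitrarily small perturbations (Proposition 4). For $M\ge3$ it can also stay feasible and be arbitrarily more sensitive than the multi-step scheme (Example 6).

b) If the constraint is feasible and does not bind, or if it is imposed on the unperturbed prediction, re-optimization loses at most the factor $\frac1\pi\ln M+4$ (Theorem 11). This bound does not depend on the plant, its dimension or the input set.

c) The bound is optimal up to the additive constant (Theorem 14). In the example, whose dimension grows with $M$, the updated scheme of [1] is used without modification.

The closest earlier work is the robustness analysis of Grüne and Palma [3], on which the updating technique of [1] is based. They estimate the cost of each scheme by a sum with one term per perturbation, and the terms for the updated scheme can be much smaller. This compares two upper bounds and leaves open how the true worst cases compare. In our setting a term-by-term estimate gives only the factor $\sqrt{M-1}$. It is known from [4] that hard constraints can destroy the robustness of nonlinear MPC, and terminal constraints on shrinking horizons are softened in [5] to retain feasibility. Part a) is an elementary instance of this phenomenon. A different robust design based on contraction is given in [6]. The idea of constraining the nominal prediction while optimizing the measured one is the indirect feedback of [7].

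Without input constraints, re-optimization acts as a triangular truncation of the perturbation response. The norm of this operation grows logarithmically [8], with leading constant $1/\pi$ [9], and our example uses the classical Hilbert-type matrix from that theory. With input constraints the scheme is nonlinear and these results do not apply. The main technical contribution is Proposition 10, which retains the constant $1/\pi$ using only variational inequalities, and which is new to our knowledge. Its proof uses a frequency-domain multiplier in the spirit of Zames and Falb [10], together with a sign property of reciprocal power series that goes back to Kaluza [11].

Section 2 fixes notation and Section 3 recalls the two schemes. Section 4 contains the results and their proofs. Open questions are collected in Section 5.

## 2. Notation

The Euclidean norm is $|\cdot|$, the $k$th unit vector is $e_k$, and $\delta_{jk}$ is the Kronecker symbol. We put $s_+=\max\{s,0\}$. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. Throughout, $M\ge2$ and
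$$m:=M-1 .$$
For a sequence $w$ we write $\|w\|_2^2=\sum_t|w(t)|^2$. A finitely supported sequence $(d_k)$ in a real inner product space has the transform $\hat d(z)=\sum_kd_kz^k$, with values in the complexified space. An integral without limits denotes the mean over the unit circle $z=e^{i\theta}$.

## 3. Preliminaries

We first state the two schemes of [1] in a common form. We then define the quantity by which they are compared.

### 3.1. Contractive multi-step MPC with and without re-optimization

Consider the perturbed system
$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad x(0)=\xi, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathcal U$, where $\mathcal U\subseteq\mathbb R^p$ is convex. Let $V(x)=x^\top Px$, with $P$ positive definite, be a fs-CLF for the time step $M$ with decay function $\alpha\in\mathcal K_\infty$, $\alpha<\mathrm{id}$ [1, Definition 6]. Thus for $w=0$ every $\xi$ admits inputs with $V(x(M))\le\alpha(V(\xi))$, along which the states are bounded by a $\mathcal K$-function of $|\xi|$.

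Both schemes restart every $M$ steps, so we describe one block. A *plan* is a sequence $\mathbf v\in\mathcal U^M$. Let $x_k(\cdot,\mathbf v)$ be the solution of (1) with input $\mathbf v$ and with the perturbations $w(k),w(k+1),\dots$ replaced by zero. If $\mathbf v$ agrees with the inputs applied before time $k$, then for $t\ge k$ the value $x_k(t,\mathbf v)$ is the nominal prediction from the measured state $x(k)$.

**Problem 1.** Let $k\in\{0,\dots,m\}$ and let the applied inputs $u(0),\dots,u(k-1)$ be given. Find a plan $\mathbf u^k$ that minimizes
$$\sum_{t=k}^{M-1}V(x_k(t,\mathbf v))$$
over all $\mathbf v\in\mathcal U^M$ with $v(t)=u(t)$ for $t<k$, subject to
$$V(x_k(M,\mathbf v))\le\alpha(V(\xi)). \tag{2}$$

As in [1], we assume that feasible problems have minimizers. Unless stated otherwise, any minimizer may be selected.

**Algorithm 2** ([1, Algorithms 11 and 15]).

1) *Multi-step scheme.* Solve Problem 1 for $k=0$ and apply $u(t)=u^0(t)$ for $t=0,\dots,m$.
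2) *Updated scheme.* At each time $k=0,\dots,m$, measure $x(k)$, solve Problem 1 and apply $u(k)=u^k(k)$.

**Definition 3.** The constraint (2) *binds* in a feasible instance of Problem 1 if deleting it strictly lowers the optimal value. A run of the updated scheme is *regular* if all of its $M$ problems are feasible and (2) binds in none of them.

Input constraints may be active in a regular run, and the active ones may change from step to step.

### 3.2. Sensitivity to perturbations

Apart from the constant $V(\xi)$, the running cost of a trajectory $\mathbf x=(x(1),\dots,x(m))$ is
$$\|\mathbf x\|^2:=\sum_{t=1}^mV(x(t)).$$
This norm comes from an inner product $\langle\cdot,\cdot\rangle$. Only $w=(w(0),\dots,w(m-1))$ influences $\mathbf x$.

Let $\mathbf x^{\rm nom}$ be the trajectory generated by $\mathbf u^0$ and $w=0$. Let $h_k$ be the response of (1) to the single perturbation $w(k-1)$, with zero initial state and zero input. The multi-step scheme produces
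$$\mathbf x^{\rm ms}(w)=\mathbf x^{\rm nom}+h_1+\dots+h_m .$$
For $\sigma\in\{-1,1\}^m$, let $\sigma w$ have the entries $\sigma_kw(k-1)$, and define
$$\Gamma(w):=\max_\sigma\|\mathbf x^{\rm ms}(\sigma w)-\mathbf x^{\rm nom}\|=\max_\sigma\Big\|\sum_{k=1}^m\sigma_kh_k\Big\| . \tag{3}$$
A set $\mathcal W$ of perturbations is *sign-symmetric* if it is invariant under all maps $w\mapsto\sigma w$. For such a set, $\sup_{w\in\mathcal W}\Gamma(w)$ is exactly the worst-case deviation of the multi-step scheme. An estimate in terms of $\Gamma(w)$ therefore compares worst cases over all sign-symmetric sets at once.

## 4. Robustness of fs-CLF-Based MPC under Re-optimization

We begin with the difficulties caused by a binding constraint. We then prove the logarithmic bound and show that it is sharp.

### 4.1. Binding contractive constraints

The last input of a block does not enter the running cost. A binding constraint therefore leaves no reserve for the last step.

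**Proposition 4.** *Let $E=I$ and suppose that (2) binds for $k=0$. Then there are arbitrarily small perturbations, acting only at time $M-2$, for which the last problem of the updated scheme is infeasible.*

*Proof.* The last problem is feasible if and only if $x(m)$ belongs to
$$\mathcal S=\{x:\ V(Ax+Bu)\le\alpha(V(\xi))\text{ for some }u\in\mathcal U\}.$$
Let $w(t)=0$ for $t<M-2$. Then $\mathbf u^{M-2}$ is still optimal for the problem with $k=0$. Put $x^*=x_0(m,\mathbf u^{M-2})$.

Suppose that $x^*$ is an interior point of $\mathcal S$. Since (2) binds, some $\mathbf v\in\mathcal U^M$ has smaller cost than $\mathbf u^{M-2}$. By convexity, so does $(1-s)\mathbf u^{M-2}+s\mathbf v$ for $0<s\le1$. For small $s$ this plan reaches $\mathcal S$ at time $m$. Changing its last input then achieves (2) without changing the cost, which contradicts optimality. Hence $x^*+w(M-2)\notin\mathcal S$ for suitable arbitrarily small $w(M-2)$. ∎

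**Example 5.** Take the data of [1, Example 17]:
$$x^+=(x_1+x_2,\ x_2+x_3,\ \tfrac32x_3+u),\qquad V(x)=|x|^2+\tfrac12x_3(x_1+x_2),$$
with $\alpha(r)=0.9r$ and $\xi=(-1,1,1)$. Choose $M=3$, which is admissible there, although the simulations in [1] use $M=6$. Without (2), every minimizer has $x_3(1)=-36/31$ and hence $x_1(3)=88/31$. Since $V(x)\ge|x|^2/2$, this gives $V(x(3))>4$, whereas $\alpha(V(\xi))=2.7$. Thus (2) binds, and Proposition 4 applies to additive state perturbations.

Softening the constraint only when it is infeasible does not remove the difficulty.

**Example 6.** Let $M\ge3$, $0<\eta\le\frac12$, $\mathcal U=\mathbb R$ and
$$x_1^+=\tfrac12x_1+\eta x_2+w,\qquad x_2^+=u .$$
The input $u=0$ shows that $V(x)=|x|^2$ is a fs-CLF with $\alpha(r)=r/2$. Take $\xi=0$ and the single perturbation $w(M-3)=s\neq0$. Then $\Gamma(w)=\frac{\sqrt5}2|s|$. All problems of the updated scheme are feasible, but (2) forces $x_2(M-1)=-s/(4\eta)$. The deviation is at least $\Gamma(w)/(5\eta)$, and $\eta$ can be arbitrarily small.

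In both cases the cause is that the perturbation moves the set of admissible plans. The following variant keeps this set fixed.

**Algorithm 7** (Anchored scheme). Proceed as in the updated scheme, with (2) replaced by
$$V(x_0(M,\mathbf v))\le\alpha(V(\xi)). \tag{4}$$

The measurements still enter through the cost. Every problem is feasible, because the previous plan remains admissible. Moreover, linearity gives
$$\sqrt{V(x(M))}\le\sqrt{\alpha(V(\xi))}+\sqrt{V\Big(\textstyle\sum_{t=0}^{m}A^{m-t}Ew(t)\Big)},$$
which is the same estimate that (2) yields for the multi-step scheme.

### 4.2. A logarithmic upper bound

We extract from the optimality conditions one inequality for each time interval.

**Lemma 8.** *Consider a regular run of the updated scheme, or any run of the anchored scheme, with trajectory $\mathbf x$. There are vectors $d_1,\dots,d_m$ such that*
$$\mathbf x-\mathbf x^{\rm nom}=\sum_{k=1}^m(h_k+d_k)$$
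*and*
$$\sum_{a\le j\le k\le b}\langle h_j+d_j,\,d_k\rangle\le0\qquad\text{for all }1\le a\le b\le m. \tag{5}$$

*Proof.* For a regular run put $\mathcal C=\mathcal U^M$. For the anchored scheme let $\mathcal C$ consist of the plans satisfying (4). In both cases the sets
$$\mathcal C_k=\{\mathbf v\in\mathcal C:\ v(t)=u(t)\text{ for }t<k\}$$
are convex and decrease with $k$. Let $F$ be the linear map from inputs to trajectories, and let $\mathbf x^{\rm free}$ be the response to $\xi$ alone. The plan $\mathbf u^k$ minimizes the norm of
$$\mathbf x^{\rm free}+F\mathbf v+h_1+\dots+h_k$$
over $\mathbf v\in\mathcal C_k$. Denote the minimizing trajectory by $\mathbf y_k$. Then $\mathbf y_0=\mathbf x^{\rm nom}$, $\mathbf y_m=\mathbf x$, and
$$\langle\mathbf y_k,F(\mathbf v-\mathbf u^k)\rangle\ge0\qquad\text{for all }\mathbf v\in\mathcal C_k. \tag{6}$$

Put $d_k=F(\mathbf u^k-\mathbf u^{k-1})$, so that $\mathbf y_k-\mathbf y_{k-1}=h_k+d_k$. We have $\mathbf u^{k-1}\in\mathcal C_k$ and $\mathbf u^b\in\mathcal C_{a-1}$. Hence (6) gives
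$$\langle\mathbf y_k,d_k\rangle\le0,\qquad\langle\mathbf y_{a-1},d_a+\dots+d_b\rangle\ge0 .$$
It follows that $\sum_{k=a}^b\langle\mathbf y_k-\mathbf y_{a-1},d_k\rangle\le0$, which is (5). ∎

The case $a=b$ implies $\|h_k+d_k\|\le\|h_k\|$, so in these runs re-optimization never amplifies a single perturbation. Adding these estimates gives the bound $\sqrt m\,\Gamma(w)$. To do better we combine the inequalities for all intervals, with weights supplied by the next lemma.

**Lemma 9.** *For every $L>0$ there is a power series $\Lambda(z)=\sum_{l\ge0}\lambda_lz^l$ with the following properties.*

*(i) $\lambda_l=\lambda_\infty+\sum_{r>l}b_r$, where $\lambda_\infty=2/\operatorname{arsinh}L$ and the numbers $b_1\ge b_2\ge\dots\ge0$ decay geometrically. In particular, $\Lambda(z)-\lambda_\infty/(1-z)$ is analytic on a neighborhood of the closed unit disc.*

*(ii) For $z=e^{i\theta}\ne1$ and $S=|\sin(\theta/2)|$,*
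$$\operatorname{Re}\frac1{\Lambda(z)}=S\arctan(LS).$$

*Proof.* Choose $\tau\in(0,1)$ with $L=2\tau/(1-\tau^2)$ and set
$$\Phi(z)=\int_0^\tau\frac{dt}{1-t^2z},\qquad\Lambda(z)=\frac1{(1-z)\Phi(z)} .$$
Then $\Phi(1)=\operatorname{artanh}\tau=\frac12\operatorname{arsinh}L$. On the unit circle,
$$\operatorname{Re}\frac{1-z}{1-t^2z}=\frac{2(1+t^2)S^2}{(1-t^2)^2+4t^2S^2}=S\,\frac d{dt}\arctan\frac{2tS}{1-t^2}.$$
Integration over $[0,\tau]$ proves (ii).

For (i), let $T$ be multiplication by $t^2$ on $L^2([0,\tau],dt/\tau)$. Let $\mathbf 1$ be the constant unit vector and $\Pi$ the orthogonal projection onto its orthogonal complement. Define
$$\mu_r=\langle\mathbf 1,T^r\mathbf 1\rangle,\qquad f_r=\langle\mathbf 1,T(\Pi T)^{r-1}\mathbf 1\rangle .$$
Then $\Phi(z)=\tau\sum_{r\ge0}\mu_rz^r$. Insert $I=\Pi+\mathbf 1\mathbf 1^*$ between consecutive factors of $T^r$, and sort the terms by the first occurrence of $\mathbf 1\mathbf 1^*$. This gives $\mu_r=\sum_{j=1}^rf_j\mu_{r-j}$ for $r\ge1$, that is,
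$$\frac\tau{\Phi(z)}=1-\sum_{r\ge1}f_rz^r. \tag{7}$$

With $v=T^{1/2}\mathbf 1$ and $Q=T^{1/2}\Pi T^{1/2}$ we have $f_r=\langle v,Q^{r-1}v\rangle$ and $0\preceq Q\preceq\tau^2I$. Hence $0\le f_{r+1}\le\tau^2f_r$, and (7) holds for $|z|<\tau^{-2}$. Dividing (7) by $\tau(1-z)$ yields
$$\lambda_l=\frac1\tau\Big(1-\sum_{r\le l}f_r\Big)=\frac1{\Phi(1)}+\frac1\tau\sum_{r>l}f_r .$$
Thus (i) holds with $b_r=f_r/\tau$. ∎

**Proposition 10.** *Let $h_1,\dots,h_m$ and $d_1,\dots,d_m$ be vectors in a real inner product space that satisfy (5). Let $\Gamma=\max_\sigma\|\sum_k\sigma_kh_k\|$. Then*
$$\|d_1+\dots+d_m\|\le\frac{\ln m+7}\pi\,\Gamma .$$

*Proof.* Put $\Delta=d_1+\dots+d_m$. We extend both sequences to $\mathbb Z$. Set
$$h_k=-\frac1m(h_1+\dots+h_m)\qquad\text{for }m<k\le2m,$$
and let all other new terms be zero. The partial sums $H_k=\sum_{j\le k}h_j$ vanish for $k\le0$ and for $k\ge2m$, and $\hat h=(1-z)\hat H$. Inequality (5) now holds for every finite integer interval, because terms with $j\le0$ or $k>m$ vanish.

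*Step 1: combining the intervals.* For $l\ge0$ let $\varrho_l=\sum_j\langle h_j+d_j,d_{j+l}\rangle$. These numbers vanish for $l\ge m$. Taking $[a,b]=[1,m]$ in (5), and summing (5) over all intervals with $r$ elements, we obtain
$$\sum_l\varrho_l\le0,\qquad\sum_l(r-l)_+\,\varrho_l\le0\quad(r\ge1).$$
The coefficients from Lemma 9 can be written as
$$\lambda_l=\lambda_\infty+\sum_{r\ge1}(b_r-b_{r+1})(r-l)_+ ,$$
with nonnegative weights. Therefore $\sum_l\lambda_l\varrho_l\le0$, or equivalently
$$\sum_{j\le k}\lambda_{k-j}\langle d_j,d_k\rangle\le-\sum_{j\le k}\lambda_{k-j}\langle h_j,d_k\rangle. \tag{8}$$

*Step 2: eliminating the corrections.* We have
$$\sum_{j\le k}\langle d_j,d_k\rangle=\tfrac12\|\Delta\|^2+\tfrac12\sum_k\|d_k\|^2,$$
and $\operatorname{Re}\frac1{1-z}=\frac12$ for $|z|=1$, $z\neq1$. Apply Parseval's identity to the summable kernel $\lambda_l-\lambda_\infty$. The left side of (8) then equals
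$$\frac{\lambda_\infty}2\|\Delta\|^2+\int\operatorname{Re}\Lambda\,\|\hat d\|^2 .$$
Since $\hat h(1)=0$, the function $\Lambda\hat h$ is analytic on a neighborhood of the closed disc. By Parseval's identity, the right side of (8) is at most $\int|\Lambda|\,\|\hat h\|\,\|\hat d\|$.

Lemma 9(ii) implies $\operatorname{Re}\Lambda>0$ for $z\ne1$. Completing the square and using $\|\hat h\|=2S\|\hat H\|$, we find
$$|\Lambda|\,\|\hat h\|\,\|\hat d\|-\operatorname{Re}\Lambda\,\|\hat d\|^2\le\frac{\|\hat h\|^2}{4\operatorname{Re}(1/\Lambda)}=\frac{S\,\|\hat H\|^2}{\arctan(LS)} .$$
The function $1/\phi-\cot\phi$ increases on $(0,\pi/2]$ to the value $2/\pi$. Thus $1/\arctan s\le2/\pi+1/s$ for $s>0$, and
$$\frac{\|\Delta\|^2}{\operatorname{arsinh}L}\le\int\Big(\frac2\pi S+\frac1L\Big)\|\hat H\|^2 .$$
The Fourier series of $|\sin(\theta/2)|$ reads
$$S=\frac2\pi\sum_{r\ge1}\frac{|1-z^r|^2}{4r^2-1}.$$
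With $D_r=\sum_k\|H_{k+r}-H_k\|^2$ we conclude that
$$\frac{\|\Delta\|^2}{\operatorname{arsinh}L}\le\frac4{\pi^2}\sum_{r\ge1}\frac{D_r}{4r^2-1}+\frac1L\sum_k\|H_k\|^2. \tag{9}$$

*Step 3: estimating the right side.* Consider a partition of $\{1,\dots,m\}$ into sets $I$. Averaging $\|\sum_k\sigma_kh_k\|^2$ over the sign patterns that are constant on each $I$ gives
$$\sum_I\Big\|\sum_{k\in I}h_k\Big\|^2\le\Gamma^2. \tag{10}$$
In particular, $\|H_k\|\le\Gamma$ for $k\le m$, and $\|H_{m+j}\|\le(1-j/m)\Gamma$ for $1\le j\le m$. Hence
$$\sum_k\|H_k\|^2\le\tfrac43m\Gamma^2,\qquad D_r\le\tfrac{16}3m\Gamma^2\quad(r\ge1). \tag{11}$$

Now let $r\le m$. The number $D_r$ is the sum of $\|\sum_{k\in J}h_k\|^2$ over all intervals $J$ with $r$ elements. Write $\sum_{k\in J}h_k=p_J+q_J$, where $p_J$ collects the indices $k\le m$.

The intervals $J$ form $r$ partitions of $\mathbb Z$, so $\sum_J\|p_J\|^2\le r\Gamma^2$ by (10). Let $n_J\le r$ be the number of elements of $J$ in $\{m+1,\dots,2m\}$. Then $\|q_J\|\le n_J\Gamma/m$ and $\sum_Jn_J=rm$, so $\sum_J\|q_J\|^2\le r^2\Gamma^2/m$. Both parts can be nonzero only for the $r-1$ intervals containing $m$ and $m+1$, and these have $n_J=1,\dots,r-1$. Thus $2\sum_J\|p_J\|\|q_J\|\le r^2\Gamma^2/m$. Altogether,
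$$D_r\le\Big(r+\frac{2r^2}m\Big)\Gamma^2\qquad(r\le m). \tag{12}$$

We use the elementary estimates
$$\frac r{4r^2-1}\le\frac14\ln\frac r{r-1}\quad(r\ge2),\qquad\frac{r^2}{4r^2-1}\le\frac13,\qquad\sum_{r>m}\frac1{4r^2-1}\le\frac1{4m}.$$
Applying (12) for $r\le m$ and (11) for $r>m$ gives
$$\sum_{r\ge1}\frac{D_r}{4r^2-1}\le\Big(\frac14\ln m+\frac13+\frac23+\frac43\Big)\Gamma^2 .$$
Finally take $L=20m$. The right side of (9) is at most
$$\Big(\frac{\ln m+28/3}{\pi^2}+\frac1{15}\Big)\Gamma^2\le\frac{\ln m+10}{\pi^2}\,\Gamma^2,$$
and $\operatorname{arsinh}L\le\ln(41m)\le\ln m+4$. Since $(\ln m+4)(\ln m+10)\le(\ln m+7)^2$, the claim follows. ∎

We can now compare the schemes. Put
$$\kappa_M:=\frac1\pi\ln M+4 .$$

**Theorem 11.** *Consider system (1) with a convex input set and a positive definite quadratic fs-CLF for the time step $M$. Let $\mathbf x$ be the trajectory of a regular run of the updated scheme, or of any run of the anchored scheme, under the perturbation $w$. Then*
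$$\|\mathbf x-\mathbf x^{\rm nom}\|\le\kappa_M\,\Gamma(w). \tag{13}$$
*The running costs satisfy*
$$\|\mathbf x\|^2\le(1+\kappa_M^2)\max_\sigma\|\mathbf x^{\rm ms}(\sigma w)\|^2. \tag{14}$$

*Proof.* By Lemma 8 and Proposition 10,
$$\|\mathbf x-\mathbf x^{\rm nom}\|\le\Big\|\sum_{k=1}^mh_k\Big\|+\Big\|\sum_{k=1}^md_k\Big\|\le\Big(1+\frac{\ln m+7}\pi\Big)\Gamma(w).$$
This proves (13). The Cauchy–Schwarz inequality then gives
$$\|\mathbf x\|^2\le(1+\kappa_M^2)\big(\|\mathbf x^{\rm nom}\|^2+\Gamma(w)^2\big).$$
If $\sigma$ attains the maximum in (3), the last bracket is the average of $\|\mathbf x^{\rm ms}(\sigma w)\|^2$ and $\|\mathbf x^{\rm ms}(-\sigma w)\|^2$. This proves (14). ∎

Without input constraints, the same factor limits what any causal linear correction can gain over re-optimization.

**Corollary 12.** *Let $\mathcal U=\mathbb R^p$. For regular runs, (13) remains valid if the multi-step scheme in the definition of $\Gamma(w)$ is replaced by any controller*
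$$u(t)=u^0(t)+\sum_{j<t}K_{tj}w(j).$$

*Proof.* We use the notation from the proof of Lemma 8. Let $\mathcal R_k$ be the image under $F$ of the plans that vanish before time $k$. These subspaces decrease with $k$. We have $d_k\in\mathcal R_k$, and $\mathbf y_k\perp\mathcal R_k$ by (6).

Under the new controller, the response to $w(k-1)$ is $\tilde h_k=h_k+r_k$ with $r_k\in\mathcal R_k$. Put $\tilde d_k=d_k-r_k\in\mathcal R_k$. Then $\tilde h_k+\tilde d_k=\mathbf y_k-\mathbf y_{k-1}$, and $\langle\mathbf y_k-\mathbf y_{a-1},\tilde d_k\rangle=0$ for $a\le k$. So the new vectors satisfy (5), and the proof of (13) applies to them. ∎

In this unconstrained case, $h_k+d_k$ is the orthogonal projection of $h_k$ onto $\mathcal R_k^\perp$. This is the triangular truncation mentioned in the introduction.

**Remark 13.** Convexity cannot be dropped from (13). Take $x^+=x/2+u+w$, $\mathcal U=\{0,-1\}$, $V(x)=x^2$, $\alpha(r)=r/2$, $M=3$ and $\xi=4$. The optimal nominal trajectories are $(1,\frac12)$ and $(1,-\frac12)$. An arbitrarily small $w(0)$ of the appropriate sign makes the updated scheme switch from the selected one to a trajectory near the other, although (2) never binds.

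### 4.3. A matching lower bound

In the following plant, the effects of successive perturbations largely cancel each other. The updated scheme removes those effects that it sees in time, and thereby destroys the cancellation.

Put
$$c_l=\frac1{\pi(l+\frac12)}\quad(l\in\mathbb Z),\qquad X=(c_{k-j})_{j,k=1}^m .$$
The $c_l$ are the Fourier coefficients of $ie^{-i\theta/2}$ on $(0,2\pi)$. This function has modulus one, so the spectral norm of $X$ is at most one. Comparison with an integral gives, for $r\ge1$,
$$\pi\sum_{l=0}^{r-1}c_l\ge2+\ln\frac{2r+1}3\ge\ln r+\frac32. \tag{15}$$

The plant consists of $m$ parallel transport lines with $m$ stages each. Line $j$ has its actuator at stage $j$. With states $x_{jk}$, $1\le j,k\le m$, the convention $x_{j0}=0$, and $u,w\in\mathbb R^m$, it reads
$$x_{jk}(t+1)=x_{j,k-1}(t)+\delta_{jk}u_j(t)+X_{jk}w_k(t). \tag{16}$$
We take $\mathcal U=\mathbb R^m$, $\varepsilon=M^{-2}$ and
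$$V(x)=\sum_jx_{jm}^2+\varepsilon\sum_j\sum_{k<m}x_{jk}^2 .$$
For $u=0$ and $w=0$ every solution vanishes after $m$ steps. Hence $V$ is a fs-CLF for the time step $M$, with any decay function $\alpha$. Finally, let $w^*(t)=e_{t+1}$ for $0\le t<m$, and $w^*(t)=0$ afterwards.

**Theorem 14.** *For every $M\ge2$, system (16) has the following properties.*

*(i) For all $\xi$ and $w$,*
$$\|\mathbf x^{\rm ms}(w)-\mathbf x^{\rm nom}\|\le\Big(1+\frac1{2M}\Big)\|w\|_2 .$$

*(ii) For every $\xi$ and every $s>0$, the run of the updated scheme with $w=sw^*$ is regular and satisfies*
$$\|\mathbf x-\mathbf x^{\rm nom}\|\ge\frac1\pi\Big(\ln M+\frac12\Big)\|w\|_2 .$$
*The anchored scheme produces the same $\mathbf x$.*

*(iii) Let the multi-step scheme choose the last input of each block so as to minimize the predicted terminal value of $V$. Then its closed loop with $x(0)=0$ satisfies, for every $w$,*
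$$\sum_{t\ge0}V(x(t))\le3\sum_{t\ge0}|w(t)|^2 .$$

*Consequently, (13) fails if $\kappa_M$ is replaced by $\frac1\pi\ln M$. The deviation in (ii) also exceeds $\frac1\pi\ln M$ times the worst-case deviation of the multi-step scheme over either of the sets $\{\max_t|w(t)|\le s\}$ and $\{\|w\|_2\le s\sqrt m\}$.*

*Proof.* For $\nu\in\mathbb Z$, we call the material that occupies stage $k$ at time $\nu+k$ the *batch* $\nu$. It receives the perturbations $\omega^\nu_k=w_k(\nu+k-1)$, where $w(t)=0$ for $t<0$. Every component of $w$ acts on exactly one batch, so
$$\sum_\nu|\omega^\nu|^2=\|w\|_2^2. \tag{17}$$

(i) The deviation of batch $\nu$ at stage $l$ is the vector $\sum_{k\le l}Xe_k\,\omega_k^\nu$, whose norm is at most $|\omega^\nu|$. Summing over stages and batches bounds the squared deviation by $(1+\varepsilon(m-1))\|w\|_2^2\le(1+1/M)\|w\|_2^2$.

(ii) Consider any instance of Problem 1, and apply along the prediction the feedback
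$$u_j=-x_{j,j-1}. \tag{18}$$
Each predicted state component either does not depend on the remaining inputs or is zero under (18). So (18) minimizes the modulus of all predicted components simultaneously, including those at time $M$. Whenever (2) is feasible, it therefore does not bind. Each $x_{jj}(t)$ with $1\le t\le m$ has positive weight in the cost. Hence all minimizers follow (18) up to time $M-2$, and $\mathbf x-\mathbf x^{\rm nom}$ is the zero-state response of the linear loop (16), (18).

The perturbation $sw^*$ acts only on batch $0$. This batch and the initial contents have left the plant by time $M$. Thus (18) predicts $x(M)=0$ in every problem, and the run is regular. The resulting plans differ from the first one only in inputs acting on batch $0$, so they also satisfy (4). The anchored scheme therefore has the same optimal values and the same trajectory.

In line $j$, the feedback removes what batch $0$ has collected before stage $j$. The deviation of $x_{jm}(m)$ is thus
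$$s\sum_{k\ge j}X_{jk}=s\sum_{l=0}^{m-j}c_l .$$
By (15) and the inequality between the quadratic and the arithmetic mean,
$$\|\mathbf x-\mathbf x^{\rm nom}\|\ge\frac{s\sqrt m}\pi\Big(\frac{\ln m!}m+\frac32\Big).$$
Now $M^m/m!=\prod_{k=1}^m(1+1/k)^k\le e^m$, so $\frac1m\ln m!\ge\ln M-1$. As $\|sw^*\|_2=s\sqrt m$, this proves (ii).

(iii) The multi-step scheme applies (18) to the prediction from the latest measurement. Since $m<M$, each batch is measured at most once, say at stage $i$. Put $i=0$ if it is never measured. At stage $l$, the $j$th component of batch $\nu$ equals
$$\sum_{i<k\le l}X_{jk}\omega_k^\nu\quad\text{if }i<j\le l,\qquad\sum_{k\le l}X_{jk}\omega_k^\nu\quad\text{otherwise}.$$
Each of these two groups of components is obtained from a submatrix of $X$. Their squares therefore add up to at most $2|\omega^\nu|^2$. By (17), the total cost is at most $2(1+1/M)\|w\|_2^2\le3\|w\|_2^2$.

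For the last assertions, note that both sets contain all sign changes of $sw^*$ and lie in the ball $\|w\|_2\le s\sqrt m$. It remains to combine (i) and (ii) with $\ln M+\frac12>(1+\frac1{2M})\ln M$. ∎

Parts (ii) and (iii) show that the loss is not an effect of looking at one block only. Over infinite time, the energy gain from $w$ to $\sqrt V$ is at most $\sqrt3$ without updates. With updates, the perturbation $w^*$ is amplified by more than $\frac1\pi\ln M$. The leading constant can also be reached with one input and a constant scalar perturbation.

**Example 15.** For large $M$ let $N=\lfloor M/\ln M\rfloor$, so that $2N+1\le M$. Consider the single line
$$x_k(t+1)=x_{k-1}(t)+\delta_{k0}u(t)+\Big(1-\frac{|k|}N\Big)c_kw(t),\qquad-N\le k\le N,$$
with $x_{-N-1}=0$, $\mathcal U=\mathbb R$ and $V(x)=x_N^2+M^{-4}\sum_{k<N}x_k^2$.

Up to a delay and a reversal of the frequency, the transfer function from $w$ to $x_N$ is a Fejér mean of a function of modulus one. Its gain is thus at most one. Each of the other $2N$ components has gain at most $M$. Hence Theorem 14(i) holds for this plant as well.

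As in the proof of Theorem 14(ii), the updated scheme applies $u=-x_{-1}$ up to time $M-2$ whenever it is feasible. Under this feedback the predicted terminal states are linear in $w$ and independent of $\xi$. For $\xi\ne0$ and a sufficiently small constant perturbation $w(t)=s>0$, the run is therefore regular. For $N<t\le m$, the deviation of $x_N(t)$ is
$$s\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)c_k\ge\frac s\pi\ln N,$$
by (15) and $kc_k\le1/\pi$. It follows that
$$\frac{\|\mathbf x-\mathbf x^{\rm nom}\|}{\Gamma(w)}\ge\frac{\sqrt{1-N/m}}{1+1/(2M)}\cdot\frac{\ln N}\pi=\Big(\frac1\pi-o(1)\Big)\ln M .$$

**Remark 16.** The number $\frac1\pi\ln M$ exceeds one only for $M\ge24$, but a loss already occurs for $M=3$. In (16), take the orthogonal matrix
$$X=\frac1{\sqrt3}\begin{pmatrix}\sqrt2&1\\-1&\sqrt2\end{pmatrix}.$$
Its upper triangular part has norm $2/\sqrt3$. Let $w$ act on batch $0$ only, with $\omega^0$ a vector at which this norm is attained. The proof of Theorem 14 then shows that, for energy-bounded perturbations, the loss is at least $2/\sqrt{3(1+\varepsilon)}$ for any weight $\varepsilon>0$.

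## 5. Conclusions and outlook

For linear plants with convex input constraints and a quadratic fs-CLF, the worst loss caused by re-optimization within a block lies between $\frac1\pi\ln M$ and $\frac1\pi\ln M+4$. This holds for regular runs of the updated scheme and for all runs of the anchored scheme. The improvement observed in [1] therefore cannot be turned into a general guarantee, even up to a constant factor. On the other hand, the possible loss grows very slowly, and input constraints do not increase its leading term. A contractive constraint that binds on the perturbed prediction rules out any bound of this kind for $M\ge3$.

Several questions remain open. The dimension of our examples grows with $M$, and we do not know the sharp factor for a fixed state dimension. The upper bound uses the inner product defined by $V$, so fs-CLFs given by weighted $1$-norms or maximum norms need a different argument. It would also be useful to identify classes of nonlinear plants for which inequalities like (5) remain valid.

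## References

[1] N. Noroozi, R. Geiselhart, L. Grüne, and F. R. Wirth, "Control of discrete-time nonlinear systems via finite-step control Lyapunov functions," arXiv:1908.09660, 2019.

[2] S. L. de Oliveira Kothare and M. Morari, "Contractive model predictive control for constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, pp. 1053–1071, 2000.

[3] L. Grüne and V. G. Palma, "Robustness of performance and stability for multistep and updated multistep MPC schemes," *Discrete Contin. Dyn. Syst.*, vol. 35, pp. 4385–4414, 2015.

[4] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, pp. 1729–1738, 2004.

[5] H. Farooqi, L. Fagiano, and P. Colaneri, "On shrinking horizon move-blocking predictive control," arXiv:1803.09676, 2018.

[6] M. Polver et al., "Robust contraction-based model predictive control for nonlinear systems," arXiv:2502.02394, 2025.

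[7] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 109095, 2020.

[8] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, pp. 43–68, 1970.

[9] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, pp. 117–135, 1992.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[11] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, vol. 28, pp. 161–170, 1928.
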